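# The Price of Zero Variance for Softmax Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

On a sphere of radius $r$, angular hybrid random features estimate the softmax kernel without error at the angles $0$ and $\pi$. They also reduce the worst-case relative error $e^{2r^2}$ of trigonometric and positive features by a factor of order at most $r$. We determine how large such a reduction can be. Our lower bounds cover every estimator with $D$ features that is exact at angle $0$, including biased, asymmetric and complex-valued ones. In high dimension, the best possible factor is $r^{\Theta(D)}$ when $D$ is polynomially smaller than $r$. It is $\exp(\Theta(r\sqrt{\log D}))$ when $D$ is polynomially larger than $r$ and at most $e^{r^2/4}$, and for superpolynomial $D$ we find the sharp constant. An explicit unbiased hybrid attains these rates. Two features give error $e^{r^2}$ if exactness is dropped, so zero variance at one angle essentially squares the worst-case error unless $D$ is exponential in $r^2$. The proofs use a coarse Borsuk–Ulam theorem for positive definite matrices and a reverse hypercontractive inequality for low-rank matrices.

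## 1 Introduction & Related Work

Let $S(r)$ be the sphere of radius $r$ in $\mathbb R^d$. Random feature (RF) methods replace the *softmax kernel*
$$\mathrm{SM}(x,y)=\exp(x^\top y),\qquad x,y\in S(r),$$
by a dot product of two random vectors, one computed from $x$ and the other from $y$. Their accuracy depends on the angle $\theta$ between the inputs. Trigonometric features (Rahimi & Recht, 2007) have zero variance at $\theta=0$, and positive features (Choromanski et al., 2021) have zero variance at $\theta=\pi$. With $m$ projections, each has relative error of order $e^{2r^2}/\sqrt m$ at the opposite pole.

*Hybrid random features* (Choromanski et al., 2022, cited below as [HRF]) mix the two with a random coefficient built from $n$ sign features. The resulting *angular hybrid* has zero variance at both poles. Its worst-case relative error is smaller by a factor that reaches order $r$ for large $n$. This is a modest gain next to $e^{2r^2}$, which raises two questions:

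*Can a better coefficient gain more? How much can any estimator gain while its variance vanishes at a pole?*

For the first question, we show that the best factor achievable with an $n$-feature coefficient is $\Theta_n(r^{n/2})$. It is attained by consulting only the largest of the $n$ projections.

For the second, write the least possible error of a $D$-feature estimator that is exact at $\theta=0$ as $e^{2r^2-G}$. For $d\ge r^4$ and fixed $\gamma\in(0,1)$, we prove:

| Number of features | Optimal gain $G$ |
|---|---|
| $10\le D\le r^{1-\gamma}$ | $\Theta(D\log r)$ |
| $r^{1+\gamma}\le D\le e^{r^2/4}$ | $\Theta(r\sqrt{\log D})$ |
| $r^{\omega(1)}\le D\le e^{r^2/4}$ | $(1+o(1))\left(2r\sqrt{\log D}-\tfrac12\log D\right)$ |

The condition on $d$ includes the usual attention scaling $r=d^{1/4}$. On $S(r)$ the Gaussian kernel is a constant multiple of $\mathrm{SM}$, so all results apply to it too.

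**Related Work:** Likhosherstov et al. (2022; 2023) reduce variance by optimizing over families of exponential features, and Sernau et al. (2024) optimize the sampling distribution. The closest lower bound we know is that of Otsuka et al. (2026). Using nuclear norms, they show that the minimax *absolute* mean squared error of unbiased features on a ball is $\Theta(e^{2r^2}/D)$ when $D\le\min(d,e^{2r^2}/4)$. Trigonometric features attain that order, so exactness costs nothing under that criterion.

Topological rank bounds for matrices with nonzero diagonal and prescribed zeros were proved by Haviv (2019) and made linear by Alishahi & Meunier (2021). Hatami et al. (2023) use the Borsuk–Ulam theorem to bound sign-rank, and our Theorem 3.1 is in the same spirit. For general estimators we need a quantitative bound, because the relevant entries are only small on average and the other entries may be exponentially large.

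Our Lemma 3.4 extends to all low-rank matrices a consequence of Borell's (1982) reverse hypercontractive inequality; see Mossel et al. (2006). Our constructions use cross-polytope hashing (Terasawa & Tanaka, 2007; Andoni et al., 2015). Selecting the largest sample is also used to estimate correlations (Hadar & Shayevitz, 2019).

## 2 Estimators Exact at the Poles

### 2.1 Preliminaries

**Definition 2.1.** A *$D$-feature estimator* is a function $\widehat{\mathrm{SM}}(x,y)=\Psi_1(x)^\top\Psi_2(y)$, where $\Psi_1,\Psi_2:S(r)\to\mathbb C^D$ are random maps with any joint law. As in [HRF], its relative error and *max-relative-error* are
$$\epsilon_{x,y}(\widehat{\mathrm{SM}})=\frac{\big(\mathbb E|\widehat{\mathrm{SM}}(x,y)-\mathrm{SM}(x,y)|^2\big)^{1/2}}{\mathrm{SM}(x,y)},\qquad \epsilon(\widehat{\mathrm{SM}})=\sup_{x,y\in S(r)}\epsilon_{x,y}(\widehat{\mathrm{SM}}).$$
It is *exact at $0$* if $\epsilon_{x,x}=0$ for all $x$, and *exact at $\pi$* if $\epsilon_{x,-x}=0$ for all $x$.

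The triangle inequality gives, with $\epsilon=\epsilon(\widehat{\mathrm{SM}})$,
$$\mathbb E|\widehat{\mathrm{SM}}(x,y)|^2\le(1+\epsilon)^2\,\mathrm{SM}(x,y)^2.\tag{1}$$

We use three base estimators, each with two real features. For $\omega\sim\mathcal N(0,I_d)$, let
$$\widehat{\mathrm{SM}}^{\rm trig}=e^{r^2}\cos(\omega^\top(x-y)),\qquad \widehat{\mathrm{SM}}^{++}=e^{-r^2}\cosh(\omega^\top(x+y)),$$
$$\widehat{\mathrm{SM}}^{\rm mid}=\exp\Big(\frac{\omega^\top(x+y)}{\sqrt2}\Big)\cos\Big(\frac{\omega^\top(x-y)}{\sqrt2}\Big).$$
A subscript $m$ denotes the average of $m$ independent copies. The first two estimators are unbiased, and [HRF, Lemma 3.4] gives
$$\epsilon^2_{x,y}(\widehat{\mathrm{SM}}^{++}_m)=\epsilon^2_{x,-y}(\widehat{\mathrm{SM}}^{\rm trig}_m)=\frac{e^{\|x+y\|^2}}{2m}\big(1-e^{-\|x+y\|^2}\big)^2.\tag{2}$$

The third is the real part of the complex exponential estimator of [HRF, Section 2.3] with matrix $e^{\mathbf i\pi/4}I_d$. Since $x+y\perp x-y$, its two factors are independent, and its mean is $e^{(\|x+y\|^2-\|x-y\|^2)/4}=\mathrm{SM}(x,y)$. Its second moment is at most $e^{\|x+y\|^2}=e^{2r^2}\mathrm{SM}(x,y)^2$. Hence
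$$\epsilon(\widehat{\mathrm{SM}}^{\rm mid})\le e^{r^2}.\tag{3}$$
It is exact at neither pole.

### 2.2 The Algorithm

Draw $\tau_1,\dots,\tau_n\sim\mathcal N(0,I_d)$ independently. Let $i(x)$ maximize $|\tau_i^\top x|$, and put
$$h(x)=\mathrm{sgn}(\tau_{i(x)}^\top x)\,e_{i(x)}\in\mathbb R^n.$$
In what follows, the base estimators are independent of one another and of the coefficients.

**Bipolar estimators:** An *$n$-feature coefficient* is a function $\widehat\lambda(x,y)=a_0+\rho_1(x)^\top\rho_2(y)$, with $a_0\in\mathbb R$ and random maps $\rho_1,\rho_2:S(r)\to\mathbb R^n$. It defines the unbiased *bipolar* hybrid $\widehat\lambda\,\widehat{\mathrm{SM}}^{++}_m+(1-\widehat\lambda)\widehat{\mathrm{SM}}^{\rm trig}_m$. Conditioning on $\widehat\lambda$ shows that its error satisfies
$$\epsilon_{x,y}^2=\mathbb E[\widehat\lambda^2]\,\epsilon^2_{x,y}(\widehat{\mathrm{SM}}^{++}_m)+\mathbb E[(1-\widehat\lambda)^2]\,\epsilon^2_{x,y}(\widehat{\mathrm{SM}}^{\rm trig}_m).\tag{4}$$
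In the angular hybrid, $\widehat\lambda$ is the fraction of indices $i$ at which $\tau_i^\top x$ and $\tau_i^\top y$ differ in sign. We test only the index $i(x)$:
$$\widehat\lambda^{\max}(x,y)=\tfrac12-\tfrac12\,h(x)^\top\big(\mathrm{sgn}(\tau_1^\top y),\dots,\mathrm{sgn}(\tau_n^\top y)\big)^\top.$$
This uses the same numbers of projections and features.

**Tripolar estimator:** Let $\widehat\lambda^\pm(x,y)=\mathbf 1[h(x)=\pm h(y)]$, and define
$$\widehat{\mathrm{SM}}^{\rm tri}=\widehat\lambda^+\,\widehat{\mathrm{SM}}^{\rm trig}+\widehat\lambda^-\,\widehat{\mathrm{SM}}^{++}+(1-\widehat\lambda^+-\widehat\lambda^-)\,\widehat{\mathrm{SM}}^{\rm mid}.$$
This estimator is unbiased and exact at both poles. Each of $\widehat\lambda^\pm$ has $2n$ features. The last coefficient equals $\mathbf 1[i(x)\ne i(y)]$ and has $n$ features. Taking tensor products with the base estimators gives $10n$ real features in total.

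## 3 Theoretical guarantees

All proofs are in the Appendix. We first settle the bipolar class.

**Theorem 3.1 (optimal coefficients).** *For each $n\ge1$ there are $c_n,C_n>0$ such that the following holds for all $r\ge1$, $m\ge1$ and $d\ge n+1$. Every bipolar hybrid with an $n$-feature coefficient has*
$$\epsilon\ \ge\ c_n\,\frac{e^{2r^2}}{\sqrt m\;r^{n/2}}.$$
*The coefficient $\widehat\lambda^{\max}$ achieves $\epsilon\le C_n\,e^{2r^2}/(\sqrt m\,r^{n/2})$.*

**Comparison with the angular hybrid:** The bound stated in [HRF, Theorem 3.5] has a factor $1/r$ for every $n$, which Theorem 3.1 rules out for $n=1$. That statement needs a correction. For the angular coefficient, [HRF, Lemma 3.2] gives
$$\mathbb E[\widehat\lambda^2]=\Big(1-\frac1n\Big)\frac{\theta^2}{\pi^2}+\frac{\theta}{n\pi}.$$
Substituting in (4) and maximizing over $\theta$ gives
$$\epsilon^2=\Theta\Big(\frac{e^{4r^2}}m\Big(\frac1{r^2}+\frac1{nr}\Big)\Big),$$
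an order already reached at $\theta=1/r$. The original proof assigns order $r^{-2}$ to the term linear in $\theta$ as well. Thus for fixed $n$ the angular hybrid gains $r^{1/2}$, while the optimum is $r^{n/2}$.

We now turn to arbitrary estimators. With few features, the obstruction is topological. Write $\mathbb S^k$ for the unit sphere in $\mathbb R^{k+1}$ and $\preceq$ for the positive semidefinite order.

**Lemma 3.2 (coarse Borsuk–Ulam theorem).** *Let $L\ge2$ and $\Lambda=12(D+1)L$. Let $B$ map $\mathbb S^{4D}$ to Hermitian positive definite $D\times D$ matrices, with $B(z)\preceq e^{L\|z-z'\|}B(z')$ for all $z,z'$. Then some $z$ satisfies $B(z)\preceq\Lambda^{16D}B(-z)$.*

Applying the ordinary Borsuk–Ulam theorem to the entries of $B$ would require a sphere of dimension $D^2$. Reducing the dimension to $O(D)$ is what gives the right order in the next exponent.

**Theorem 3.3 (few features).** *Let $r\ge1$ and $d\ge4D+1$. Every $D$-feature estimator that is exact at $0$ satisfies*
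$$1+\epsilon\ \ge\ e^{2r^2}\,(48Dr^2)^{-13D}.$$

With many features, the obstruction is analytic.

**Lemma 3.4 (reverse hypercontractivity for rank).** *Let $A$ be a complex matrix of rank at most $D$, with rows and columns indexed by $\{\pm1\}^d$. Let $0<\delta\le\frac12$ and $p=\delta/(1-\delta)$. Choose $x$ uniformly, and obtain $y$ from $-x$ by resampling each coordinate independently with probability $\delta$. Then*
$$\mathbb E|A(x,y)|^2\ \ge\ D^{1-2/\delta}\,\big(\mathbb E|A(x,x)|^{p/2}\big)^{4/p}.$$

If $A(x,y)$ indicates that $x$ and $y$ have the same color in a $D$-coloring, this follows from Borell's inequality. The lemma requires no positivity, symmetry or bound on the entries.

**Theorem 3.5 (many features).** *Let $r\ge2$, $d\ge r^4$ and $2\le D\le e^{r^2/4}$. Every $D$-feature estimator that is exact at $0$ satisfies*
$$1+\epsilon\ \ge\ \exp\Big(\tfrac12\big(2r-\sqrt{\log D}\big)^2-2\Big).$$

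The tripolar estimator matches both lower bounds.

**Theorem 3.6 (error of the tripolar estimator).** *Let $q(t)=\mathbb P(|Z|\le t)$ for $Z\sim\mathcal N(0,1)$. For all $d,r,n$ and all $t>0$,*
$$\epsilon(\widehat{\mathrm{SM}}^{\rm tri})^2\le e^{4r^2}\Big(2q(t)^n+n\,e^{-2\sqrt2\,rt}\Big)+e^{2r^2}.$$

Together these give our main result.

**Theorem 3.7 (the price of zero variance).** *Let $e^{2r^2-G}$ be the infimum of $\epsilon$ over all $D$-feature estimators that are exact at $0$. Fix $\gamma\in(0,1)$, and let $r\to\infty$ with $d\ge r^4$.*

1. *If $10\le D\le r^{1-\gamma}$, then $G=\Theta(D\log r)$.*
2. *If $r^{1+\gamma}\le D\le e^{r^2/4}$, then $G=\Theta(r\sqrt{\log D})$.*
3. *If $r^{10}\le D\le e^{r^2/4}$, then*
$$G=2r\sqrt{\log D}-\tfrac12\log D+O\Big(\frac{r\log r}{\sqrt{\log D}}\Big).$$

*The implied constants depend only on $\gamma$. In each case the rate is attained by a real unbiased estimator that is exact at both poles.*

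These errors are large, and their role is to set the cost of Monte Carlo averaging. Averaging $m$ independent copies of an unbiased estimator divides $\epsilon$ by $\sqrt m$. If each copy has $e^{o(r^2)}$ features and is exact at $0$, constant relative error therefore requires $m\ge e^{(4-o(1))r^2}$. By (3), $m=O(e^{2r^2})$ suffices without exactness.

## 4 Conclusion

The gain of the angular hybrid can be raised to $r^{n/2}$ at the same feature count, and no $n$-feature coefficient does better. Among all estimators that are exact at angle $0$, the leading exponent $2r^2$ cannot be lowered without exponentially many features.

Three points remain open. We have not found the constant in the rate $D\log r$. For $D=r^{1+o(1)}$, our bounds determine $G$ only within a factor $O(\log r)$. For $D>e^{r^2/4}$ we do not claim matching bounds.

# APPENDIX: The Price of Zero Variance for Softmax Random Features

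## A Bipolar Estimators: Proof of Theorem 3.1

**Lower bound.** Divide the boundary of $[-1,1]^{n+1}$ into equal cubes of diameter at most $1/r$, and subdivide barycentrically. This gives a centrally symmetric triangulation with $O_n(r^n)$ simplices. Identify each vertex with its radial projection onto $S(r)\cap\mathbb R^{n+1}$. Let $P$ be the set of ordered pairs of vertices, possibly equal, that share a simplex. Then $|P|=O_n(r^n)$.

Projection onto the unit ball is $1$-Lipschitz, so $\|u-v\|\le1$ for $(u,v)\in P$. Thus $\|u+v\|^2\ge4r^2-1\ge3$, and the quantity (2) at $(u,v)$ is at least $e^{4r^2}/(7m)$. By (4),
$$\mathbb E[\widehat\lambda(u,v)^2]+\mathbb E[(1-\widehat\lambda(u,-v))^2]\le14m\,\epsilon^2e^{-4r^2}\qquad\text{for }(u,v)\in P.\tag{5}$$

Fix an outcome of $\rho_1,\rho_2$. Extend $v\mapsto\rho_2(v)-\rho_2(-v)$ affinely over each simplex. The result is a continuous odd map from an $n$-sphere to $\mathbb R^n$, so it has a zero by the Borsuk–Ulam theorem. Hence there are convex weights $t_v$ on the vertices of one simplex with $\sum_vt_v\rho_2(v)=\sum_vt_v\rho_2(-v)$. For any vertex $u$ of that simplex,
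$$\sum_vt_v\big[\widehat\lambda(u,v)+1-\widehat\lambda(u,-v)\big]=1.$$
Some bracket is at least $1$, and for that $v$ we have $\widehat\lambda(u,v)^2+(1-\widehat\lambda(u,-v))^2\ge\frac12$. Every outcome has such a pair in $P$. Summing (5) over $P$ therefore gives $\epsilon^2\ge e^{4r^2}/(28m|P|)$.

**Upper bound.** The coefficient $\widehat\lambda^{\max}$ takes values in $\{0,1\}$. Let $f(\theta)$ be the probability that it equals $1$ at angle $\theta$. It equals $0$ with probability $f(\pi-\theta)$.

Write $\tau_i^\top x=rX_i$ and $\tau_i^\top y=r(X_i\cos\theta+Z_i\sin\theta)$, with all $X_i,Z_i$ independent standard Gaussians. For $\theta\le\pi/4$, a sign change at $i(x)$ requires $\|X\|_\infty\le|Z_{i(x)}|\tan\theta$. The variable $Z_{i(x)}$ is a standard Gaussian independent of $X$, and $\mathbb P(\|X\|_\infty\le t)\le t^n$. So $f(\theta)\le\mathbb E|Z|^n\tan^n\theta$, and consequently $f(\theta)=O_n(\theta^n)$ on all of $[0,\pi]$.

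Since $\|x+y\|^2\le4r^2-4r^2\theta^2/\pi^2$, equations (2) and (4) give
$$\epsilon^2\le\frac{e^{4r^2}}m\sup_\theta f(\theta)\,e^{-4r^2\theta^2/\pi^2}=O_n\Big(\frac{e^{4r^2}}{m\,r^n}\Big).\qquad\blacksquare$$

## B Few Features

### B.1 A short path between antipodes

We use Ky Fan's theorem (Fan, 1952), in the form given by Simonyi & Tardos (2006, Section 3.3):

*If a linearly ordered family of open sets covers $\mathbb S^k$ and none contains an antipodal pair, then there are members $U_1<\dots<U_{k+2}$ and a point $z$ with $(-1)^iz\in U_i$ for all $i$.*

In particular, if an open cover of $\mathbb S^{4D}$ puts every point in at most $2D$ sets, then one of its sets contains an antipodal pair.

**Lemma B.1.** *Let $L\ge2$ and $\Lambda=12(D+1)L$. Let $g:\mathbb S^{4D}\to\mathbb R^D$ satisfy $\|g(z)-g(z')\|_\infty\le L\|z-z'\|$. Then there are points $z_0,\dots,z_R=-z_0$, with $R\le5\Lambda^7$ and $\|z_i-z_{i-1}\|\le1/L$, whose images under $g$ lie in one axis-parallel unit cube.*

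The point is that the length is polynomial in $L$ with an exponent independent of $D$. The proof combines the standard shifted-grid construction with the exponential-shift clustering of Miller, Peng & Xu (2013). The order-statistics bound (6) follows Miller, Peng, Vladu & Xu (2015).

*Proof.* Put $\eta=3/\Lambda=1/(4(D+1)L)$, and let $V$ be a maximal $\eta$-separated subset of $\mathbb S^{4D}$. The open $\eta$-balls around $V$ cover the sphere, and a volume comparison gives $|V|\le\Lambda^{5D}$.

**Step 1: cubes.** For $j=0,\dots,D$, take the grid of unit cubes in $\mathbb R^D$ with vertex set $\mathbb Z^D+\frac j{D+1}(1,\dots,1)$. A real number is at distance less than $\frac1{2(D+1)}$ from $\mathbb Z+\frac j{D+1}$ for at most one $j$. There are $D$ coordinates and $D+1$ grids. So for each $v\in V$ we can choose a cube $C(v)$, from one of the grids, that contains $g(v)$ at distance at least $\frac1{2(D+1)}$ from its boundary.

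If $C(u)$ and $C(v)$ are different cubes of the same grid, then $\|g(u)-g(v)\|_\infty\ge\frac1{D+1}$, and hence $\|u-v\|\ge4\eta$.

Let $H$ be the graph on $V$ that joins $u$ and $v$ when $\|u-v\|<4\eta$ and $C(u)=C(v)$. For $w\in V$, let $V_w=\{v\in V:\|v-w\|<2\eta\}$. The points of $V_w$ use at most one cube from each grid. Thus $V_w$ splits into at most $D+1$ cliques of $H$, which lie in different components.

**Step 2: clusters.** Give each $c\in V$ an independent exponential variable $E_c$ of rate $\beta=1/(24\Lambda^5)$. The *center* $c(v)$ of $v$ is the vertex in its component that maximizes $E_c-\mathrm{dist}_H(v,c)$. Comparing with $c=v$ shows that $\mathrm{dist}_H(v,c(v))\le\max_cE_c$.

We claim that, for every clique $Q$ and integer $k\ge0$,
$$\mathbb P(\text{the vertices of }Q\text{ have at least }k+1\text{ distinct centers})\le(2\beta)^k.\tag{6}$$
We may assume $k\ge1$ and that the component of $Q$ has more than $k$ vertices. Fix $v_0\in Q$ and put $Y_c=E_c-\mathrm{dist}_H(v_0,c)$ on this component. Every $v\in Q$ satisfies $Y_{c(v)}\ge\max_cY_c-2$. So the event in (6) forces the $k+1$ largest values $Y_c$ to lie within $2$ of one another.

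Condition on the set of indices of the $k$ largest values and on all the remaining values, whose maximum we call $y$. By memorylessness, the top $k$ values are independent, and each is distributed as $\max(y,-\mathrm{dist}_H(v_0,c))$ plus an exponential variable of rate $\beta$. Each is at most $y+2$ with probability at most $2\beta$. This proves (6).

Different components are clustered independently. If $V_w$ has at least $2D+1$ centers, then its cliques have at least $k_i+1$ centers respectively, for some integers $k_i\ge0$ with sum $D$. There are at most $\binom{2D}D\le4^D$ such tuples. The probability that this happens for some $w$ is therefore at most
$$|V|\,(8\beta)^D\le3^{-D}.$$
Also, $\Lambda\ge24(D+1)\ge48$ gives $5D\log\Lambda\le\Lambda^2/48$. Hence
$$\mathbb P\big(\max_cE_c>2\Lambda^7\big)\le\Lambda^{5D}e^{-\Lambda^2/12}<\tfrac13.$$
Fix an outcome in which neither event occurs.

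**Step 3: antipodes.** Let $U_c$ be the union of the open $\eta$-balls around the vertices with center $c$. If $z$ lies in the ball around $w\in V$, then every vertex whose ball contains $z$ belongs to $V_w$. So $z$ lies in at most $2D$ of the sets $U_c$.

By Ky Fan's theorem, some $U_c$ contains a pair $z,-z$. Choose vertices $u,v$ with center $c$ within distance $\eta$ of $z,-z$ respectively. Go from $z$ to $u$, then along shortest paths of $H$ to $c$ and to $v$, and finally to $-z$. This takes at most $4\Lambda^7+2$ steps, each shorter than $4\eta\le1/L$.

All the vertices visited have cube $C(c)$. The two endpoints also map into this cube, because $L\eta<\frac1{2(D+1)}$. $\blacksquare$

### B.2 Proof of Lemma 3.2

Write $B(z)=T(z)T(z)^*$, where $T(z)$ is lower triangular with positive diagonal. In operator norm, the hypothesis says that
$$\|T(z')^{-1}T(z)\|^2\le e^{L\|z-z'\|}.$$
The diagonal entries of $T(z')^{-1}T(z)$ are $T_{jj}(z)/T_{jj}(z')$. Thus $g(z)=(2\log T_{jj}(z))_{j\le D}$ satisfies the hypothesis of Lemma B.1.

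Take the resulting points $z_0,\dots,z_R$ and write
$$T(z_{i-1})^{-1}T(z_i)=\Delta_i+N_i,$$
with $\Delta_i$ diagonal and $N_i$ strictly lower triangular. The left side has norm at most $\sqrt e$, so $\|N_i\|\le2\sqrt e$. Any product of consecutive $\Delta_i$ telescopes. It has norm at most $\sqrt e$, because all $g(z_i)$ lie in a unit cube.

Now expand
$$T(z_0)^{-1}T(z_R)=\prod_{i=1}^R(\Delta_i+N_i).$$
A term with $D$ or more strictly triangular factors vanishes. A term with $k<D$ of them has norm at most $(\sqrt e)^{k+1}(2\sqrt e)^k=\sqrt e\,(2e)^k$. Therefore
$$\|T(z_0)^{-1}T(z_R)\|\le\sqrt e\sum_{k<D}(2eR)^k\le\sqrt e\,(1+2eR)^{D-1}\le(7R)^D\le\Lambda^{8D}.$$
This says that $B(z_R)\preceq\Lambda^{16D}B(z_0)$, and $z_0=-z_R$. $\blacksquare$

### B.3 Proof of Theorem 3.3

Set $L=2r^2$, so that $\Lambda\le48Dr^2$. Let $V$ be a maximal $(1/L)$-separated subset of $\mathbb S^{4D}\subset\mathbb R^d$. Then $e|V|\le e(3L)^{5D}\le\Lambda^{5D}$. For $u,v\in V$, write
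$$A(u,v)=e^{-r^2}\widehat{\mathrm{SM}}(ru,rv)=\phi(u)^*\psi(v),\qquad \phi(u),\psi(v)\in\mathbb C^D.$$
Almost surely $A(v,v)=1$ for all $v\in V$. Fix such an outcome. For $\kappa>0$, the map
$$B(z)=\kappa I+\sum_{v\in V}e^{-L\|z-v\|}\,\psi(v)\psi(v)^*$$
satisfies the hypothesis of Lemma 3.2. Take the point $z$ given by the lemma and a vertex $u$ with $\|u-z\|\le1/L$. Then
$$e^{-1}\le\phi(u)^*B(z)\phi(u)\le\Lambda^{16D}\Big(\kappa\|\phi(u)\|^2+e\sum_{v\in V}e^{-L\|u+v\|}|A(u,v)|^2\Big).$$
Bound the right side by its sum over all $u\in V$ and let $\kappa\to0$. Almost surely,
$$\sum_{u,v\in V}e^{-L\|u+v\|}|A(u,v)|^2\ge e^{-2}\Lambda^{-16D}.\tag{7}$$

On the other hand, (1) and $\|u+v\|\le2$ give
$$\mathbb E|A(u,v)|^2\le(1+\epsilon)^2e^{-4r^2+r^2\|u+v\|^2}\le(1+\epsilon)^2e^{-4r^2}e^{L\|u+v\|}.$$
Taking expectations in (7) yields
$$1+\epsilon\ge\frac{e^{2r^2}}{e|V|\Lambda^{8D}}\ge e^{2r^2}\Lambda^{-13D}.\qquad\blacksquare$$

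## C Many Features

### C.1 Proof of Lemma 3.4

We put one factor of $A$ in Lewis position (Lewis, 1978) and interpolate along an analytic family, following Stein (1956). Write $M=\mathbb E|A(x,y)|^2$ for the correlated pair in the statement. Write $\mathbb E_0$ for expectation over *independent* uniform $x,y$, and put
$$k_w(x,y)=\prod_i(1+wx_iy_i).$$

**Step 1: a bound on the unit circle.** Call a matrix $C$ *tame* if $C(x,y)=f_x^*g_y$ for vectors $f_x,g_y$ of length at most $1$. Tameness is preserved by entrywise products, conjugation, passing to submatrices, and multiplying rows or columns by phases.

We claim that, on a cube of any dimension $k$,
$$\big|\mathbb E_0[k_w\,X\,C]\big|\le\sqrt{\mathrm{rank}(X)\;\mathbb E_0|X|^2}\qquad\text{if }|w|=1\text{ and }C\text{ is tame}.\tag{8}$$
Here $X$ is any matrix, and the products are entrywise.

The matrix $2^{-k}k_w$ is unitary, since it acts on the character indexed by $I$ as multiplication by $w^{|I|}$. So the left side of (8) is at most $2^{-k}\|X\circ C\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

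For vectors $u,v$, the matrix $(uv^*)\circ C$ is a product of two matrices with Frobenius norms at most $\|u\|$ and $\|v\|$. Its nuclear norm is therefore at most $\|u\|\|v\|$. Applying this to the singular value decomposition of $X$ gives
$$\|X\circ C\|_*\le\|X\|_*\le\sqrt{\mathrm{rank}(X)}\,\|X\|_F,$$
which proves (8).

**Step 2: normalization.** The case $A=0$ is trivial. Since $1-2/\delta<0$, we may assume that $A$ has rank exactly $D$. Write $A(x,y)=\phi(x)^*\psi(y)$, where the vectors $\phi(x)$ span $\mathbb C^D$.

The function $U\mapsto\mathbb E\|U\phi(x)\|^p$ is continuous and tends to infinity with $\|U\|$. It therefore has a minimizer on $\{\det U=1\}$. Replace $\phi$ by $U\phi$ and $\psi$ by $(U^*)^{-1}\psi$.

Put $a(x)=\|\phi(x)\|$ and $b(y)=\|\psi(y)\|$. Let $\tilde\phi=\phi/a$ and $\tilde\psi=\psi/b$, with zero vectors left equal to zero. For traceless Hermitian $H$, the derivative of $\mathbb E\|e^{sH}\phi\|^p$ at $s=0$ vanishes, so $\mathbb E[a^p\,\tilde\phi^*H\tilde\phi]=0$. Hence
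$$\mathbb E[a^p\,\tilde\phi\tilde\phi^*]=\frac{\mathbb E\,a^p}{D}\,I.\tag{9}$$

**Step 3: the analytic family.** Let $\tilde A(x,y)=\tilde\phi(x)^*\tilde\psi(y)$, a tame matrix. On the strip $0\le\mathrm{Re}\,\zeta\le1$, define
$$z(\zeta)=\frac{p-\zeta}{p+\zeta},\qquad F(\zeta)=\mathbb E_0\Big[k_{z(\zeta)}(x,y)\,\big(a(x)b(y)\big)^\zeta\,|\tilde A(x,y)|^2\Big].$$
Terms with $a(x)b(y)=0$ are taken to be zero. Since $|z(\zeta)|\le1$, the function $F$ is bounded and holomorphic on the strip. We estimate it in three places.

*At $\zeta=p$.* Here $z=0$. By (9), the Cauchy–Schwarz inequality and $a(x)b(x)\ge|A(x,x)|$,
$$F(p)=\frac{\mathbb E\,a^p\;\mathbb E\,b^p}{D}\ge\frac{\big(\mathbb E|A(x,x)|^{p/2}\big)^2}{D}.\tag{10}$$

*On $\mathrm{Re}\,\zeta=0$.* Here $|z|=1$ and $(ab)^\zeta|\tilde A|^2$ is tame. Taking $X$ to be the all-ones matrix in (8) gives $|F(\zeta)|\le1$.

*On $\mathrm{Re}\,\zeta=1$.* Here $\mathrm{Re}\frac1{1+z}=\frac12(1+\frac1p)=\frac1{2\delta}$. Equivalently, $z=-(1-\delta)+\delta w$ for some $w$ with $|w|=1$. Thus
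$$1+zx_iy_i=(1-\delta)(1-x_iy_i)+\delta(1+wx_iy_i).$$
The factor $1-x_iy_i$ is the density of a uniform pair conditioned on $y_i=-x_i$. Expanding the product over $i$ therefore writes $F(\zeta)$ as an average over random restrictions. In a restriction, each coordinate is left free with probability $\delta$, and is otherwise fixed to a uniform pair with $y_i=-x_i$.

For each restriction, the remaining expectation has the form (8) on the free coordinates. The matrix $X$ is a submatrix of $A$, and $C$ is the corresponding submatrix of the tame matrix $(ab)^{\zeta-1}\overline{\tilde A}$. The average of $\mathbb E_0|X|^2$ over restrictions is $M$. Jensen's inequality now gives $|F(\zeta)|\le\sqrt{DM}$.

Since $0<p\le1$, Hadamard's three-lines theorem gives $F(p)\le(DM)^{p/2}$. Combining this with (10),
$$M\ge D^{-1-2/p}\big(\mathbb E|A(x,x)|^{p/2}\big)^{4/p}.$$
Finally, $-1-2/p=1-2/\delta$. $\blacksquare$

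### C.2 Proof of Theorem 3.5

For $x,y\in\{\pm1\}^d$, put $A(x,y)=e^{-r^2}\widehat{\mathrm{SM}}(rx/\sqrt d,\,ry/\sqrt d)$. Almost surely this matrix has rank at most $D$ and unit diagonal.

For the pair in Lemma 3.4, the number $J$ of agreeing coordinates is binomial with parameters $d$ and $\delta/2$. Apply the lemma to each outcome, take expectations, and use (1):
$$D^{1-2/\delta}\le(1+\epsilon)^2e^{-4r^2}\,\mathbb E\,e^{4r^2J/d}.$$
We have $4r^2/d\le1$, and $e^u-1\le u+u^2$ on $[0,1]$. Hence
$$\log\mathbb E\,e^{4r^2J/d}\le\frac{\delta d}2\big(e^{4r^2/d}-1\big)\le2\delta r^2+\frac{8\delta r^4}d\le2\delta r^2+4.$$
Choosing $\delta=\sqrt{\log D}/r\le\frac12$ gives
$$2\log(1+\epsilon)\ge4r^2-4r\sqrt{\log D}+\log D-4.\qquad\blacksquare$$

## D Tripolar Estimator: Proof of Theorem 3.6

Let $P(\theta)=\mathbb P(h(x)=h(y))$ for inputs at angle $\theta$. The three coefficients are indicators of disjoint events, so (2) and (3) give
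$$\epsilon_{x,y}^2\le\tfrac12P(\theta)\,e^{2r^2(1-\cos\theta)}+\tfrac12P(\pi-\theta)\,e^{2r^2(1+\cos\theta)}+e^{2r^2}.$$
With $\delta=1+\cos\theta$, it follows that
$$\epsilon^2\le e^{4r^2}\sup_\theta P(\theta)e^{-2r^2\delta}+e^{2r^2}.$$
Since $P(\pi)=0$, we may assume $\delta>0$.

With probability at least $1-2q(t)^n$, both $\max_i|\tau_i^\top x|$ and $\max_i|\tau_i^\top y|$ exceed $rt$. In that case $h(x)=h(y)$ forces $|\tau_i^\top(x+y)|>2rt$ for some $i$. Each $\tau_i^\top(x+y)$ is a centered Gaussian of variance $2r^2\delta$. The bound $\mathbb P(|Z|>u)\le e^{-u^2/2}$ then gives
$$P(\theta)\le2q(t)^n+n\,e^{-t^2/\delta}.$$
The theorem follows from $t^2/\delta+2r^2\delta\ge2\sqrt2\,rt$. $\blacksquare$

## E Proof of Theorem 3.7

Write $\ell=\log D$, and take $r$ sufficiently large throughout.

**Upper bounds on $G$.** In the relevant ranges, the lower bounds on $1+\epsilon$ exceed $2$, so $\epsilon\ge(1+\epsilon)/2$. In case 1, Theorem 3.3 gives $G=O(D\log r)$. In cases 2 and 3, Theorem 3.5 gives
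$$G\le2r\sqrt\ell-\ell/2+3.$$

**Lower bounds on $G$.** Use the tripolar estimator with $n=\lfloor D/10\rfloor\ge D/20$. We need the standard estimates
$$q(t)\le t,\qquad q(t)^n\le e^{-n(1-q(t))},\qquad 1-q(t)\ge\frac{c\,e^{-t^2/2}}{1+t},$$
where $c>0$ is absolute.

*The range $10\le D\le r^{1-\gamma}$.* Take $t=n(\log r)/r\le r^{-\gamma/2}$. Theorem 3.6 gives
$$\epsilon^2e^{-4r^2}\le2r^{-\gamma n/2}+n\,r^{-2\sqrt2\,n}+e^{-2r^2}\le4r^{-\gamma n/2}.$$
Thus $G=\Omega(D\log r)$, which proves case 1.

*The range $r^{1+\gamma}\le D\le r^{10}$.* Take $t=\sqrt{(\gamma/2)\log n}$. Since $r\le D^{1-\gamma/2}$,
$$n(1-q(t))\ge\frac{c\,n^{1-\gamma/4}}{1+t}\ge rt.$$
Also $\log n\le rt\le2r^2$. Hence $\epsilon^2\le4e^{4r^2-rt}$, and $G=\Omega(r\sqrt\ell)$.

*The range $r^{10}\le D\le e^{r^2/4}$.* Take $t=\sqrt{2\log(n/r^4)}\le r$. Then $n(1-q(t))\ge cr^4/(1+r)\ge2r^2$, so
$$\epsilon^2\le\exp\Big(4r^2+\ell-4r\sqrt{\ell-\log(20r^4)}\Big)+3e^{2r^2}.$$
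We have $\sqrt{\ell-u}\ge\sqrt\ell-u/\sqrt\ell$ for $0\le u\le\ell$, and $(2r-\sqrt\ell)^2\ge2r^2$. These give
$$G\ge2r\sqrt\ell-\frac\ell2-\frac{2r\log(20r^4)}{\sqrt\ell}-1,$$
which proves case 3. Since $\log(20r^4)\le\ell/2$ and $\sqrt\ell\le r/2$, the right side is at least $\frac34r\sqrt\ell-1$. This completes case 2. $\blacksquare$

**The intermediate range.** For $\sqrt r\le D\le r^2$, taking $t=1$ in Theorem 3.6 gives $G=\Omega(\min(D,r))$. Theorems 3.3 and 3.5 give $G=O(\min(D,r)\log r)$. These are the bounds behind the gap stated in Section 4.
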